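# Linear Speedup and Almost Sure Stationarity of a Distributed Actor-Critic Algorithm with Private, Well-Conditioned Critics

Claude

*Autonomous unpublished manuscript*

**Abstract—** We strengthen the convergence theorem for the distributed actor-critic algorithm of Pennesi and Paschalidis, in which $N$ agents sample a finite Markov decision process independently, average their policies, and never exchange critics. We assume a deterministic communication schedule, well-conditioned critic features, and either uniformly aperiodic chains or a time-invariant influence of each agent on the consensus. For the TD(1) critic with diminishing stepsizes, we prove that the performance gradient tends to zero almost surely along the whole sequence. With a common initialization and suitable common constant stepsizes, the mean squared gradient over $K\ge N^3T^4$ iterations is $O(1/\sqrt{N_eK})$. Here $T$ is the mixing time of the network and $N_e$ is an effective number of agents, equal to $N$ for doubly stochastic weights without delays. For TD($\lambda$) with $\lambda$ near one, the bound increases by $O((1-\lambda)^2)$. Finally, for every periodic, delay-free schedule with scalar weights and time-varying influences, we construct a problem on which the original theorem fails.

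**Index Terms—** Actor-critic methods, consensus, linear speedup, Markov decision processes, stochastic approximation.

## I. INTRODUCTION

We study a team of $N$ agents that seek to maximize the average reward $\bar\alpha(\theta)$ of a finite Markov decision process (MDP) over a policy parameter $\theta$. Each agent samples its own trajectory and sends its parameter to its neighbors. We ask whether the team settles at stationary policies, and whether it does so faster than one agent.

In the single-agent method of Konda and Tsitsiklis [2], a temporal difference (TD) critic supplies gradient estimates to an actor. Pennesi and Paschalidis [1] obtained the Distributed Actor-Critic (D-AC) algorithm by adding the asynchronous averaging of [3] to the actor. The critics remain private. For the TD(1) critic, their Theorem III.1 asserts that every agent $i$ satisfies

$$\liminf_{k\to\infty}\|\nabla\bar\alpha(\theta_k^i)\|=0\quad\text{w.p.1}.\tag{1}$$

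For TD($\lambda$), it asserts that a suitable $\lambda$ makes this lower limit arbitrarily small. These statements allow the gradient to be large infinitely often, and they show no benefit from having several agents.

Our main contribution addresses both points without changing the updates. We assume a deterministic schedule and the feature conditioning required in [2]. We also assume that either the chains are uniformly aperiodic or each agent's influence on the consensus is constant in time. For TD(1) we prove the following.

1. Under the stepsize conditions of [1], the lower limit in (1) is a limit and the average reward converges. The parameters need not be bounded, and one agent's critic may be slower than another agent's actor.
2. With a common initialization and suitable common constant stepsizes, the mean squared gradient over $K$ iterations is $O(1/\sqrt{N_eK})$ after a network-dependent transient. The effective number of agents $N_e$ equals $N$ for doubly stochastic weights without delays.

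Both results have TD($\lambda$) versions, for $\lambda$ near one, in which the time-averaged squared gradient has an additional error $O((1-\lambda)^2)$.

Among earlier works, Zhang and Zavlanos [4] also combine private critics with policy consensus. Their off-policy result is asymptotic and assumes bounded iterates. For one agent with compatible features, Wang et al. [5] prove the rate $O(\log^3K/\sqrt K)$ using a projected critic. Our bound needs neither a projection nor a logarithmic factor, even for $N=1$. Linear speedup is known for decentralized stochastic gradients [9] and for actor-critic methods that pool their critics at a server [6], [7]; see [8] for a personalized federated method. We know of no earlier speedup theorem for an online actor-critic method whose critics are never combined.

The obstacle is that a private critic's mean squared error is of the order of its stepsize, however large $N$ is. We show that the leading parts of these errors cancel when the *actors* are averaged. This principle is familiar from the averaging of independent estimators [10], but here the critics are coupled through the policies. We also use the Poisson equation method [11], the blocking argument of [12], and a small-gain estimate in the spirit of [13].

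The remainder is arranged as follows. Section II describes the model. Section III states and proves the two results. Section IV shows that (1) can fail without our aperiodicity-or-influence assumption, even when two agents simply take turns. Section V concludes.

*Notational Conventions:* A prime denotes transposition, $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbf 1$ is the all-ones vector. A function of $\theta$ is *regular* if it is bounded and Lipschitz on $\mathbb R^n$. Transition matrices act entrywise on vector- and matrix-valued functions. In bounds, $\lambda=1$ denotes the TD(1) case.

## II. PRELIMINARIES

The MDP has finite state and control sets, transition probabilities $p(y|x,u)$, and reward $c(x,u)$. The policy with parameter $\theta\in\mathbb R^n$ selects $u$ at $x$ with probability $\mu_\theta(u|x)$. Put $\psi_\theta=\nabla_\theta\ln\mu_\theta$. Let $P[\theta]$ be the transition matrix of the states and $P_\theta$ that of the pairs $s=(x,u)$.

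**Assumption A** ([1], [2])

(a) All probabilities $\mu_\theta(u|x)$ are positive.

(b) They are twice differentiable in $\theta$, and $\psi_\theta$ and its derivative are bounded.

(c) Each $P_\theta$ is irreducible and aperiodic, with stationary distribution $\eta_\theta$.

(d) There are $L$, $x^*$ and $\epsilon_0>0$ such that $\sum_{l=1}^L(P[\theta_1]\cdots P[\theta_l])_{xx^*}\ge\epsilon_0$ for all $x,\theta_1,\dots,\theta_L$.

Write $\eta_\theta[f]$ for the stationary mean of $f$, so that $\bar\alpha(\theta)=\eta_\theta[c]$.

**Theorem II.1 (Gradient formula [15])** *If $Q_\theta-P_\theta Q_\theta=c-\bar\alpha(\theta)$, then $\nabla\bar\alpha(\theta)=\eta_\theta[\psi_\theta Q_\theta]$.*

Call $f$ *centered* if $\sum_u\mu_\theta(u|x^*)f(x^*,u)=0$. Let $\tilde P_\theta$ be $P_\theta$ with the columns $(x^*,u)$ set to zero. For centered $f$ we have $\tilde P_\theta f=P_\theta f$.

**Lemma II.2** *Both $(I-\tilde P_\theta)^{-1}$ and $\eta_\theta$ are regular. For every $f$, the function $g=(I-\tilde P_\theta)^{-1}(f-\eta_\theta[f])$ is centered and solves $g-P_\theta g=f-\eta_\theta[f]$.*

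*Proof:* By A(b), $P_\theta$ is regular. By A(d), $\|\tilde P_\theta^{L+1}\|_\infty\le1-\epsilon_0/L$. The inverse is therefore bounded, and hence Lipschitz.

By stationarity, $\eta_\theta'(I-\tilde P_\theta)$ is a positive multiple of the distribution $\mu_\theta(\cdot|x^*)$ on the pairs $(x^*,u)$. So $\eta_\theta$ is the normalization of a regular nonnegative vector of mass at least one. Multiplying the same row vector by $g$ gives zero, so $g$ is centered and the equation follows. ∎

We take $Q_\theta$ to be this solution for $f=c$. Then $Q_\theta$ and $\nabla\bar\alpha$ are regular.

The critic uses regular, centered features $\phi_\theta(s)\in\mathbb R^m$ whose first $n$ components are $\psi_\theta(s)$. The features of [1], which append the indicator of $x\ne x^*$ to $\psi_\theta$, are of this kind. Put $H_\theta=\psi_\theta\phi_\theta'$ and $\bar H(\theta)=\eta_\theta[H_\theta]$.

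## III. THE D-AC METHOD WITH PRIVATE CRITICS

At time $k$, agent $i$ has parameter $\theta_k^i$ and occupies the pair $S_k^i=(X_k^i,U_k^i)$. Given the history $\mathcal F_k$, the pairs $S_{k+1}^i$ are independent, with distributions $P_{\theta_k^i}(S_k^i,\cdot)$. Initial data are deterministic.

### A. Critic update

Omitting the agent's index, the critic of [1] is

$$\begin{aligned}\alpha_{k+1}&=\alpha_k+\gamma_k(c(S_{k+1})-\alpha_k),\\ r_{k+1}&=r_k+\gamma_k\big(c(S_k)-\alpha_k+r_k'\phi_{\theta_k}(S_{k+1})-r_k'\phi_{\theta_k}(S_k)\big)z_k,\\ z_{k+1}&=\lambda_{k+1}z_k+\phi_{\theta_k}(S_{k+1}).\end{aligned}\tag{2}$$

Here $\lambda_{k+1}=1\{X_{k+1}\ne x^*\}$ for TD(1), and $\lambda_{k+1}=\lambda<1$ for TD($\lambda$).

### B. Actor update

Let $\Gamma$ be a scalar function, put $\rho(r)=\Gamma(r)r$, and let $D_k^i=H_{\theta_k^i}(S_{k+1}^i)\rho(r_k^i)$. The actor is

$$\theta_{k+1}^i=A_k^{ii}\theta_k^i+\sum_{j\ne i}A_k^{ij}\theta^j_{t^{ij}(k)}+\beta_k^iD_k^i.\tag{3}$$

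The matrices $A_k^{ij}$ are nonnegative and diagonal, with $\sum_jA_k^{ij}=I$. For $j\ne i$, the weight is zero unless a message from $j$ reaches $i$ at time $k$. In that case $t^{ij}(k)\le k$ is its sending time. We write $\beta_k=\max_i\beta_k^i$.

### C. Convergence

The next two assumptions come from [1].

**Assumption B** The weights and message times are deterministic. Messages travel along the arcs of a strongly connected graph. Each arc carries a message at least once every $B$ steps, with delay at most $B_0$. For some $\sigma>0$, all self-weights and all weights of received messages are at least $\sigma I$.

**Assumption C**

(a) For each $i$, the stepsizes $\beta_k^i$ and $\gamma_k^i$ are positive, deterministic, nonincreasing, square summable and not summable. Moreover, $\sum_k(\beta_k^i/\gamma_k^i)^d<\infty$ for some $d>0$.

(b) For positive constants $C_1,C_2$ and all $r,\tilde r$,
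$$C_1\le(1+\|r\|)\Gamma(r)\le C_2,\qquad|\Gamma(r)-\Gamma(\tilde r)|\le\frac{C_2\|r-\tilde r\|}{1+\|r\|+\|\tilde r\|}.$$

We have made the deterministic schedule explicit. We have also written $1+\|r\|$ where [1] prints $\|r\|$, since the printed condition cannot hold at $r=0$. By C(b), $\rho$ is bounded and Lipschitz.

We use the following result on averaging [3, Lemma 2.1]. By linearity of (3),

$$\theta_k^i=\sum_j\Phi^{ij}(k|-1)\theta_0^j+\sum_{t=0}^{k-1}\sum_j\Phi^{ij}(k|t)\beta_t^jD_t^j,$$

with deterministic, nonnegative, diagonal coefficients satisfying $\sum_j\Phi^{ij}(k|t)\preceq I$. Under Assumption B, $\Phi^{ij}(k|t)$ tends to a limit $\Phi_t^j$ that does not depend on $i$. The convergence is uniformly geometric in $k-t$. The diagonal entries $\Phi_{t,l}^j$ of the limits are bounded away from zero.

We call $\Phi_t^j$ the *influence* of agent $j$. Define

$$\kappa_l=\sup_{i,t}\sum_j\|\Phi^{ij}(t+l|t)-\Phi_t^j\|,\qquad T=1+\sum_{l\ge1}\kappa_l,$$

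$$\omega=\inf_{t,l}\sum_j\Phi_{t,l}^j,\qquad N_e=\inf_{t,l}\frac{(\sum_j\Phi_{t,l}^j)^2}{\sum_j(\Phi_{t,l}^j)^2}\in[1,N].$$

Without delays, $\omega=1$. In general $\omega\ge\sigma^{B_0}$, because a unit input to all agents keeps all values at least $\sigma^{B_0}$ for $B_0+1$ consecutive times, and hence forever.

**Assumption D** The covariance matrix of $\phi_\theta$ under $\eta_\theta$ is at least $a_0I$, with $a_0>0$ independent of $\theta$.

**Assumption E** At least one of the following holds.

(i) There are $C$ and $\zeta\in(0,1)$ with $\|P_\theta^l-\mathbf 1\eta_\theta'\|\le C\zeta^l$ for all $\theta,l$.

(ii) For each $i$, the influence $\Phi_k^i$ is the same for all $k\ge0$.

Assumption D is not listed in [1], but the proof there invokes the convergence theorem of [2], which requires it. It is a real restriction: Boltzmann policies violate it as their parameters diverge. Condition E(i) is the usual mixing hypothesis of finite-time analyses such as [5]. Condition E(ii) holds for time-invariant weights and delays. It also holds for doubly stochastic weights without delays, in which case $N_e=N$.

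Below, $\lambda_0<1$ depends only on the MDP, the policies and the features.

**Theorem III.1 (Almost sure stationarity)** *Under Assumptions A–E, with probability one, $\theta_k^i-\theta_k^j\to0$ for all $i,j$, and the following hold for every $i$.*

*(a) In the TD(1) case,*
$$\lim_{k\to\infty}\nabla\bar\alpha(\theta_k^i)=0,\qquad\sum_k\beta_k\|\nabla\bar\alpha(\theta_k^i)\|^2<\infty,$$
*and $\bar\alpha(\theta_k^i)$ converges to a limit common to all agents.*

*(b) In the TD($\lambda$) case with $\lambda_0\le\lambda<1$,*
$$\limsup_{K\to\infty}\frac{\sum_{k<K}\beta_k\|\nabla\bar\alpha(\theta_k^i)\|^2}{\sum_{k<K}\beta_k}\le C_0(1-\lambda)^2,$$
*where $C_0$ does not depend on $\lambda$.*

The weight $\beta_k$ is the largest actor stepsize in the network, so every agent inherits the rate of the fastest one.

**Theorem III.2 (Linear speedup)** *Let Assumptions A, B, C(b), D and E hold, and let $\lambda_0\le\lambda\le1$. Let all agents use constant stepsizes $\beta,\gamma>0$ and start from the same $\theta_0$, with $\alpha_0=0$, $r_0=z_0=0$, and arbitrary initial pairs. There are constants $\varepsilon_*,C,C_0>0$ such that, if $\beta\le\varepsilon_*\gamma$, $\gamma\le\varepsilon_*$ and $T\beta\le1$, then for all $i$ and $K$,*

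$$\begin{aligned}\frac1K\sum_{k<K}\mathbb E\|\nabla\bar\alpha(\theta_k^i)\|^2\le{}&C\Big[\frac1{\beta K}+\frac\gamma{N_e}+\gamma^2+T^2\beta^2\\&\quad+NK\big(\gamma^6+(T\beta)^{12}\big)\Big]+C_0(1-\lambda)^2.\end{aligned}\tag{4}$$

*In particular, if $K\ge N^3T^4$, $\beta=\sqrt{N_e/K}$ and $\gamma=\beta/\varepsilon_*$, then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla\bar\alpha(\theta_k^i)\|^2\le\frac C{\sqrt{N_eK}}+C_0(1-\lambda)^2.\tag{5}$$

*The constants depend only on the MDP, the policies, the features, $\Gamma$, $\lambda$ and a lower bound on $\omega$. The constant $C_0$ does not depend on $\lambda$.*

We prove the theorems together and call their settings the *diminishing case* and the *constant case*. Constants $C,c>0$ are deterministic and may change between lines. In the constant case they have only the dependence just stated. In the diminishing case they may also depend on the network, stepsizes and initial data. Constants $C_0,c_0$ never depend on $\lambda$.

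As in [1], [3], introduce a virtual consensus value. With $w_k^i=\beta_k^i\Phi_k^i$, let

$$y_0=\sum_i\Phi_{-1}^i\theta_0^i,\qquad y_{k+1}=y_k+\sum_iw_k^iD_k^i.$$

This sequence is adapted because the schedule is deterministic. In both cases,

$$c_0\beta_kI\preceq\sum_iw_k^i\preceq\beta_kI,\qquad\sum_i\|w_k^i\|\le n\beta_k,\qquad\sum_i\|w_k^i\|^2\le\frac{n\beta_k^2}{N_e}.\tag{6}$$

The $D_k^i$ are bounded and averaging preserves constants. Hence

$$\|\theta_k^i-y_k\|+\|y_{k+1}-y_k\|\le C\delta_k,\tag{7}$$

where $\delta_k=\beta_k+\sum_{l=1}^k\kappa_l\beta_{k-l}+\kappa_{k+1}\max_j\|\theta_0^j-\theta_0^1\|$. In the diminishing case $\sum_k\delta_k^2<\infty$, by Young's convolution inequality. In the constant case $\delta_k\le T\beta\le1$.

### D. Analysis of the critics

This subsection uses only Assumptions A and D, the stepsize conditions, and (7). Fix an agent. For a constant $M$ chosen below, put $R_k=(M\alpha_k,r_k')'$ and $\hat R_k=(1,R_k')'$. Then (2) takes the form

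$$R_{k+1}=R_k+\gamma_kY_k\hat R_k,$$

where the matrix $Y_k$ depends on $(\theta_k,S_k,S_{k+1})$ and is affine in $z_k$.

Let $\tau_k$ be one plus the time since the last visit to $x^*$, or since time zero if there has been none. Then $\|z_k\|+\|Y_k\|\le C\tau_k$ and $\tau_{k+1}\le2\tau_k$.

By (7) the increments of $\theta_k$ are bounded, and $\ln\mu_\theta$ is Lipschitz. Given $\mathcal F_k$, each path of length $L+1$ therefore has at least $c$ times its probability under $P_{\theta_k}$. By A(d), such a path visits $x^*$ with conditional probability bounded away from zero. Thus *every moment of $\tau_k$ is bounded uniformly in $k$.*

Parts (i) and (ii) of the next lemma follow the analysis in [2].

**Lemma III.3** *For suitable $\lambda_0$ and $M$, there are regular functions $G(\theta)$ and $\bar R(\theta)=(M\bar\alpha(\theta),\bar r(\theta)')'$ and constants $a,\gamma_*\in(0,1)$ such that:*

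*(i) $\|I-\gamma G(\theta)\|\le1-a\gamma$ for $0\le\gamma\le\gamma_*$.*

*(ii) $\|\bar r(\theta)\|\le C_0$ and $\|\bar H(\theta)\bar r(\theta)-\nabla\bar\alpha(\theta)\|\le C_0(1-\lambda)$.*

*(iii) We have*
$$Y_k\hat R_k=-G(y_k)(R_k-\bar R(y_k))+(\xi_{k+1}+v_k-v_{k+1}+\epsilon_k)\hat R_k,$$
*where $v_k$ is adapted, $\|\xi_{k+1}\|+\|v_k\|\le C\tau_k$, and $\|\epsilon_k\|\le C\tau_k\delta_k$. Given $\mathcal F_k$, the matrices $\xi_{k+1}^1,\dots,\xi_{k+1}^N$ are independent and have mean zero.*

*Proof:* Freeze $\theta$ and omit it from the notation. Let $\mathcal P$ be the transition operator of $(S_k,z_k)$. Put $P^\circ=\tilde P$ for TD(1) and $P^\circ=\lambda P$ for TD($\lambda$).

Each entry of the conditional mean of $Y_k$ has the form $f_0(s)+f_1(s)z_j$, with $f_0,f_1$ regular and $z_j$ a component of the trace. Also,

$$\mathcal P(g_0+g_1z_j)=Pg_0+P(g_1\phi_j)+(P^\circ g_1)z_j.$$

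Set $g_1=(I-P^\circ)^{-1}f_1$ and $\bar f=\eta[f_0+g_1\phi_j]$. Use Lemma II.2 to solve $g_0-Pg_0=f_0+P(g_1\phi_j)-\bar f$. Then $v=g_0+g_1z_j$ has regular coefficients and satisfies

$$v-\mathcal Pv=f_0+f_1z_j-\bar f.\tag{8}$$

Collect these entries into matrices $v_\theta(s,z)$ and $\bar Y(\theta)$.

Let $W=(I-P^\circ)^{-1}(I-P)$ and $\bar z=\eta[\phi(I-P^\circ)^{-1}\mathbf 1]$. The two blocks of $\bar Y\hat R$ are

$$M(\bar\alpha-\alpha)\quad\text{and}\quad\eta[\phi\,W(Q-\phi'r)]+(\bar\alpha-\alpha)\bar z.$$

For TD(1), $W$ fixes centered functions, including $Q$ and the features. For TD($\lambda$), $W=I-(1-\lambda)P(I-\lambda P)^{-1}$, so $W\mathbf 1=0$ and $\|W\|_\infty\le2$. Writing $f-\eta[f]=(I-P)g$ as in Lemma II.2 gives

$$Wf=f-\eta[f]-(1-\lambda)PWg.$$

The last term is at most $C_0(1-\lambda)\|f\|_\infty$. By Assumption D, the symmetric part of $G_r=\eta[\phi\,W\phi']$ is thus at least $a_0I/2$ for all $\lambda$ in some interval $[\lambda_0,1]$.

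Define

$$\bar r=G_r^{-1}\eta[\phi\,WQ],\qquad G=\begin{pmatrix}1&0\\ \bar z/M&G_r\end{pmatrix}.$$

Then $\bar Y\hat R=-G(R-\bar R)$. For large $M$, the symmetric part of $G$ is uniformly positive definite, which gives (i). The first $n$ equations for $\bar r$ read $\eta[\psi\,W(Q-\phi'\bar r)]=0$. Together with $\eta[\psi]=0$ and Theorem II.1, this gives (ii).

For (iii), put $v_k=v_{y_k}(S_k,z_k)$. Let $\xi_{k+1}$ be $Y_k+v_{y_k}(S_{k+1},z_{k+1})$ minus its conditional mean. Given $\mathcal F_k$, it depends only on this agent's new pair. By (7) and (8), the conditional mean is $\bar Y(y_k)+v_k+O(\tau_k\delta_k)$. Finally, $v_{y_k}(S_{k+1},z_{k+1})=v_{k+1}+O(\tau_k\delta_k)$. ∎

Define a *noise-free critic* by $\check R_0=R_0$ and

$$\check R_{k+1}=\check R_k-\gamma_kG(y_k)(\check R_k-\bar R(y_k)).\tag{9}$$

By Lemma III.3(i), $\|\check R_k\|\le C$. Let $\check r_k$ be its last $m$ components, and put $e_k=R_k-\check R_k$. In the constant case, $\check R_k$ is the same for all agents.

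**Lemma III.4** *(a) In the diminishing case, $e_k^i\to0$ and $\sum_k\gamma_k^i\|e_k^i\|^2<\infty$ w.p.1.*

*(b) In the constant case with $\gamma\le\gamma_*$, let $k^*$ be the first time at which $\max_i\|e_k^i\|>1$. For deterministic $c_i\ge0$ with $\sum_ic_i\le1$,*

$$\|1\{k\le k^*\}e_k^i\|_{L^{12}}\le C(\sqrt\gamma+T\beta),\tag{10}$$

$$\Big\|1\{k\le k^*\}\sum_ic_ie_k^i\Big\|_{L^2}\le C\Big(\Big(\gamma\sum_ic_i^2\Big)^{1/2}+\gamma+T\beta\Big).\tag{11}$$

*Proof:* Put $\tilde e_k=e_k+\gamma_kv_k\hat R_k$. Lemma III.3(iii) gives

$$\tilde e_{k+1}=(I-\gamma_kG(y_k))\tilde e_k+\gamma_k\xi_{k+1}\hat R_k+o_k,\tag{12}$$

where

$$o_k=\gamma_k^2G(y_k)v_k\hat R_k+\gamma_k\epsilon_k\hat R_k+v_{k+1}(\gamma_{k+1}\hat R_{k+1}-\gamma_k\hat R_k).$$

Thus $\|o_k\|\le C\tau_k^2\chi_k\|\hat R_k\|$, with $\chi_k=\gamma_k^2+\gamma_k\delta_k+\gamma_k-\gamma_{k+1}$.

(a) Here $\sum_k\chi_k<\infty$. Hence, w.p.1, $\sum_k\tau_k^4\chi_k<\infty$ and $\gamma_k\tau_k\to0$. Since

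$$\|\hat R_k\|\le C+\|\tilde e_k\|+C\gamma_k\tau_k\|\hat R_k\|,$$

the ratio $\|\hat R_k\|^2/(1+\|\tilde e_k\|^2)$ is bounded on almost every path. For large $k$, (12) gives

$$\mathbb E[\|\tilde e_{k+1}\|^2|\mathcal F_k]\le(1-a\gamma_k)\|\tilde e_k\|^2+C\tau_k^4\chi_k(\|\tilde e_k\|^2+\|\hat R_k\|^2).$$

The last term equals $1+\|\tilde e_k\|^2$ times an adapted sequence that is summable w.p.1. The almost-supermartingale theorem [16] shows that $\|\tilde e_k\|$ converges and $\sum_k\gamma_k\|\tilde e_k\|^2<\infty$. The limit is zero because $\sum_k\gamma_k=\infty$. So $\hat R_k$ is bounded, and $e_k-\tilde e_k$ is square summable. This proves (a).

(b) Define $m_0^i=0$ and

$$m_{k+1}^i=(I-\gamma G(y_k))m_k^i+\gamma\xi_{k+1}^i\hat R_k^i1\{k<k^*\}.\tag{13}$$

We have $\|\hat R_k^i\|\le C$ for $k<k^*$, and $\|\hat R_k^i\|\le C\tau^i_{k-1}$ at $k=k^*$. Subtracting (13) from (12) gives, for $k\le k^*$,

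$$\|\tilde e_k^i-m_k^i\|\le C\gamma+C\gamma(\gamma+T\beta)\sum_{l<k}(1-a\gamma)^{k-1-l}(\tau_l^i)^2.$$

By Minkowski's inequality and the definition of $\tilde e_k$,

$$\|1\{k\le k^*\}(e_k^i-m_k^i)\|_{L^{12}}\le C(\gamma+T\beta).\tag{14}$$

If $\mathbb E[Z|X]=0$, then $\|X+Z\|_{L^{12}}^2\le\|X\|_{L^{12}}^2+11\|Z\|_{L^{12}}^2$ (cf. [17]). Indeed, $t\mapsto\|X+tZ\|_{L^{12}}^2$ has derivative zero at $0$, and its second derivative is at most $22\|Z\|_{L^{12}}^2$ by Hölder's inequality. Applied to (13), this yields

$$\|m_{k+1}^i\|_{L^{12}}^2\le(1-a\gamma)\|m_k^i\|_{L^{12}}^2+C\gamma^2.$$

So $\|m_k^i\|_{L^{12}}\le C\sqrt\gamma$, and (10) follows.

The matrix $I-\gamma G(y_k)$ in (13) is random, but it is the same for every agent. Hence $\bar m_k=\sum_ic_im_k^i$ obeys the same recursion, driven by a sum of conditionally independent terms of mean zero. Therefore

$$\mathbb E\|\bar m_{k+1}\|^2\le(1-a\gamma)\mathbb E\|\bar m_k\|^2+C\gamma^2\sum_ic_i^2.$$

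Iterating and using (14) proves (11). ∎

### E. Analysis of the actors

Put $\Gamma_k^i=\max\{\Gamma(r_k^i),\Gamma(\check r_k^i)/2\}$, and define the perturbation $n_k$ by

$$y_{k+1}=y_k+\sum_iw_k^i\Gamma_k^i\bar H(y_k)\check r_k^i+n_k.\tag{15}$$

Fix $h\in(0,1]$. Choose $t_0$ so that $\beta_k\le h$ and $\gamma_k^i\le\gamma_*$ for all $k\ge t_0$. In the constant case we require $\varepsilon_*\le\min\{h,\gamma_*\}$ and take $t_0=0$. Divide the later times into deterministic *epochs* $I_p=[t_p,t_{p+1})$ with $h\le\sum_{k\in I_p}\beta_k\le2h$. Set

$$\nu_p=\max_{t\in I_p}\Big\|\sum_{k=t_p}^tn_k\Big\|,\qquad\Delta_p=\max_{t_p\le k\le t_{p+1}}\|y_k-y_{t_p}\|.$$

Only constants written $C_h$ may depend on $h$.

**Lemma III.5** *In the diminishing case, $\sum_p\nu_p^2<\infty$ w.p.1. In the constant case,*

$$\mathbb E\Big[1\{k^*>K\}\sum_{p:\,t_{p+1}\le K}\nu_p^2\Big]\le C_h\beta K\Big(\frac\gamma{N_e}+\gamma^2+T^2\beta^2\Big).$$

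*Proof:* Split $n_k$ into

$$n_k^{(1)}=\sum_iw_k^i\big(D_k^i-\bar H(y_k)\rho(r_k^i)\big),\qquad n_k^{(2)}=\sum_iw_k^i\bar H(y_k)\big(\rho(r_k^i)-\Gamma_k^i\check r_k^i\big).$$

*Sampling noise.* Let $\hat H_\theta=H_\theta-\bar H(\theta)$. Under E(i), set

$$V_{k,\theta}^i=\sum_{l\ge0}w_{k+l}^iP_\theta^{l+1}\hat H_\theta.$$

Here $P_\theta^{l+1}\hat H_\theta=(P_\theta-\mathbf 1\eta_\theta')^{l+1}H_\theta$. Telescoping a difference of powers shows that this function has bound and Lipschitz constant at most $C(l+1)\zeta^l$.

Under E(ii), set instead $V_{k,\theta}^i=w_k^iV_\theta$, where $V_\theta-P_\theta V_\theta=P_\theta\hat H_\theta$ is solved by Lemma II.2, and put $\zeta=1/2$. In both cases,

$$V_{k,\theta}^i=P_\theta(w_k^i\hat H_\theta+V_{k+1,\theta}^i)+O(\beta_k^i-\beta_{k+1}^i).\tag{16}$$

The functions $w_k^i\hat H_\theta$, $V_{k,\theta}^i$ and $V_{k+1,\theta}^i$ have bounds and Lipschitz constants at most $C\bar w_k^i$, where $\bar w_k^i=\sum_{l\ge0}(l+1)\zeta^l\|w_{k+l}^i\|$. By (6),

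$$\sum_i\bar w_k^i\le C\beta_k,\qquad\sum_i(\bar w_k^i)^2\le C\beta_k^2/N_e.$$

Let $Z_{k+1}^i=(w_k^i\hat H_{y_k}+V_{k+1,y_k}^i)(S_{k+1}^i)$, and define

$$\xi_{k+1}^A=\sum_i\big(Z_{k+1}^i-\mathbb E[Z_{k+1}^i|\mathcal F_k]\big)\rho(r_k^i),\qquad V_k=\sum_iV_{k,y_k}^i(S_k^i)\rho(r_k^i).$$

Equations (7) and (16) give

$$n_k^{(1)}=\xi_{k+1}^A+V_k-V_{k+1}+o_k^A,$$

$$\|o_k^A\|\le C\sum_i\Big[\bar w_k^i\big(\delta_k+\|r_{k+1}^i-r_k^i\|\big)+\beta_k^i-\beta_{k+1}^i\Big].\tag{17}$$

We have $\|V_k\|\le C\beta_k$ and, by conditional independence, $\mathbb E\|\xi_{k+1}^A\|^2\le C\beta_k^2/N_e$. By Doob's inequality, the largest partial sum of $\xi_{k+1}^A+V_k-V_{k+1}$ in epoch $p$ has second moment at most

$$C\beta_{t_p}^2+\frac C{N_e}\sum_{k\in I_p}\beta_k^2.\tag{18}$$

*Diminishing case.* The bounds (18) are summable over $p$. By Lemma III.4(a), $\|r_{k+1}^i-r_k^i\|=O(\gamma_k^i\tau_k^i)$ on almost every path, so $\sum_k\|o_k^A\|<\infty$ w.p.1. The Lipschitz properties of $\rho$ and $\Gamma$ give $\|n_k^{(2)}\|\le C\sum_i\beta_k^i\|e_k^i\|$. Since $\beta_k^i\le C\gamma_k^i$, the Cauchy–Schwarz inequality yields

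$$\sum_p\Big(\sum_{k\in I_p}\|n_k^{(2)}\|\Big)^2\le C\sum_{i,k}\gamma_k^i\|e_k^i\|^2<\infty.$$

*Constant case.* We claim that

$$\rho(r_k^i)-\Gamma_k^i\check r_k=\Gamma(\check r_k)(r_k^i-\check r_k)+O(\|e_k^i\|^2).\tag{19}$$

The left side equals $\Gamma(r_k^i)(r_k^i-\check r_k)+(\Gamma(r_k^i)-\Gamma_k^i)\check r_k$. Replacing $\Gamma(r_k^i)$ by $\Gamma(\check r_k)$ in the first term costs $O(\|e_k^i\|^2)$. The second term is bounded. It vanishes unless $\Gamma(r_k^i)<\Gamma(\check r_k)/2$, which forces $\|e_k^i\|\ge c$. This proves (19).

The coefficient $\Gamma(\check r_k)$ is common to all agents. For coordinate $l$ of $n_k^{(2)}$, apply (11) to the linear term, with $c_i=\Phi_{k,l}^i$. Apply (10) to the remainder. Together with (17), this gives

$$\big\|1\{k<k^*\}(n_k^{(2)}+o_k^A)\big\|_{L^2}\le C\beta\big(\sqrt{\gamma/N_e}+\gamma+T\beta\big).$$

Each epoch has at most $2h/\beta$ steps, and at most $\beta K/h$ epochs end by time $K$. Minkowski's inequality within each epoch and (18) complete the proof. ∎

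It remains to control how far the noise-free critics lag behind the policy. For a fixed agent, put $\Pi(t,k)=\prod_{l=t}^{k-1}(1-a\gamma_l)$ and $\Lambda_p=\|\check R_{t_p}-\bar R(y_{t_p})\|$. Subtract $\bar R(y_{t_p})$ from both sides of (9) and iterate. Since $\sum_{l=t}^{k-1}a\gamma_l\Pi(l+1,k)\le1$, we obtain, for $t_p\le k\le t_{p+1}$,

$$\|\check R_k-\bar R(y_{t_p})\|\le\Pi(t_p,k)\Lambda_p+C\Delta_p,\qquad\Lambda_{p+1}\le\Pi(t_p,t_{p+1})\Lambda_p+C\Delta_p.\tag{20}$$

Let $b_p^i=\sum_{k\in I_p}\beta_k^i\Pi^i(t_p,k)$ and $\ell_p=\max_ib_p^i\Lambda_p^i$. For a sequence indexed by epochs, write $|f|_P=(\sum_{p<P}f_p^2)^{1/2}$.

**Lemma III.6** *In the diminishing case, $|\ell|_P\le h|\Delta|_P+C_h$ for every $P$. The same holds in the constant case if $\varepsilon_*$ is small enough in terms of $h$.*

*Proof:* In the constant case, $\Pi(t_p,t_{p+1})\le e^{-ah/\varepsilon_*}\le1/2$ for small $\varepsilon_*$. Then (20) gives $|\Lambda|_P\le C+C|\Delta|_P$. The claim follows from $b_p\le\varepsilon_*/a$.

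In the diminishing case a critic may need many epochs to respond. Fix an agent $i$ and assume, without loss of generality, that $d\ge1$. Put $b(t)=\sum_{k\ge t}\beta_k^i\Pi(t,k)$. The weights $a\gamma_k^i\Pi(t,k)$, $k\ge t$, sum to one, and each is at most $a\gamma_t^i$. Jensen's inequality gives

$$b(t)\le\frac1a\Big(a\gamma_t^i\sum_k(\beta_k^i/\gamma_k^i)^d\Big)^{1/d}\le C(t+1)^{-1/(2d)}.\tag{21}$$

The last step uses that $\gamma^i$ is nonincreasing and square summable.

For $j<p$ we have $|I_j|\beta_{t_p}\le2h\le2|I_p|\beta_{t_p}$, so $|I_j|\le2|I_p|$. Group the epochs into *stages*. Stage $s$ starts at epoch $p_s$, where $p_0=0$ and $p_{s+1}$ is the first $p>p_s$ with $|I_p|>2|I_{p_s}|$. Then $t_{p_s}\ge2^{s-1}$ for $s\ge1$. If $j<p$ lie in one stage, then $|I_p|\le4|I_j|$. Hence $\bar\gamma_p=\sum_{k\in I_p}\gamma_k^i$ satisfies $\bar\gamma_p\le4\bar\gamma_j$.

Within stage $s$, iterating (20) and using $\Lambda_{p_s}\le C$ gives

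$$b_p\Lambda_p\le Cb_p\Pi(t_{p_s},t_p)+C\sum_{j=p_s}^{p-1}b_p\Pi(t_{j+1},t_p)\Delta_j.$$

The first terms sum over the stage to at most $Cb(t_{p_s})$. By (21), this is summable over all stages.

Now consider the matrix with entries $b_p\Pi(t_{j+1},t_p)$, for $j<p$ in stage $s$. Let $\pi_s=\sup_{k\ge t_{p_s}}\beta_k^i/\gamma_k^i$, which tends to zero. Column $j$ sums to at most $b(t_{j+1})\le\pi_s/a$. Since $b_p\le\pi_s\min\{\bar\gamma_p,1/a\}$, row $p$ sums to at most

$$b_p\sum_{l\ge0}e^{-al\bar\gamma_p/4}\le b_p\Big(1+\frac4{a\bar\gamma_p}\Big)\le\frac{5\pi_s}a.$$

By Schur's test, the matrix has norm at most $5\pi_s/a$. All sufficiently late stages therefore contribute together at most $(h/N)|\Delta|_P+C_h$ to $|b\Lambda|_P$. The finitely many earlier stages contribute at most $C_h$. Summing over the agents proves the claim. ∎

*Proof of Theorems III.1 and III.2:* Let $g_p=\|\nabla\bar\alpha(y_{t_p})\|$. By Lemma III.3(ii), there is $\Gamma_0>0$, independent of $\lambda$, with $\Gamma(\bar r(\theta))\ge2\Gamma_0$. Put $\tilde\Gamma_k^i=\max\{\Gamma_k^i,\Gamma_0\}$. For $k\in I_p$,

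$$0\le\tilde\Gamma_k^i-\Gamma_k^i\le\tfrac12|\Gamma(\check r_k^i)-\Gamma(\bar r(y_{t_p}))|.$$

Thus Lemma III.3(ii) and (20) imply

$$\big\|\Gamma_k^i\bar H(y_k)\check r_k^i-\tilde\Gamma_k^i\nabla\bar\alpha(y_{t_p})\big\|\le C\big(\Delta_p+\Pi^i(t_p,k)\Lambda_p^i\big)+C_0(1-\lambda).$$

Insert this into (15) and use (6). In the constant case $\Pi^i$ and $\Lambda_p^i$ do not depend on $i$, so no factor $N$ arises. For $t_p\le t\le t_{p+1}$ we obtain

$$\Big\|y_t-y_{t_p}-\sum_{k=t_p}^{t-1}\sum_iw_k^i\tilde\Gamma_k^i\nabla\bar\alpha(y_{t_p})\Big\|\le E_p:=C(h\Delta_p+\ell_p)+C_0h(1-\lambda)+\nu_p.$$

By (6) and the Lipschitz continuity of $\nabla\bar\alpha$,

$$\Delta_p\le C_0hg_p+E_p,\qquad\bar\alpha(y_{t_{p+1}})-\bar\alpha(y_{t_p})\ge c_0hg_p^2-g_pE_p-C_0\Delta_p^2.\tag{22}$$

Lemma III.6 gives $|E|_P\le Ch|\Delta|_P+Z_P$, where

$$Z_P=C_h+C_0h(1-\lambda)\sqrt P+|\nu|_P.$$

If $Ch\le1/2$, the first inequality in (22) yields

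$$|\Delta|_P\le C_0h|g|_P+2Z_P,\qquad|E|_P\le Ch^2|g|_P+2Z_P.\tag{23}$$

Sum the second inequality in (22) over $p<P$. Since $\bar\alpha$ is bounded,

$$c_0h|g|_P^2\le C_0+Ch^2|g|_P^2+2|g|_PZ_P+C_0Z_P^2.$$

Fix $h$ so small that also $Ch\le c_0/2$, and then fix $\varepsilon_*$. It follows that

$$h|g|_P^2\le C_0(1+Z_P^2/h).\tag{24}$$

The sum of $\beta_k\|\nabla\bar\alpha(y_k)\|^2$ over epoch $p$ is at most $C_0h(g_p^2+\Delta_p^2)$. The times before $t_0$ and one incomplete epoch contribute a constant. With $h$ now fixed, (7), (23) and (24) give the pathwise bound

$$\sum_{k<K}\beta_k\|\nabla\bar\alpha(\theta_k^i)\|^2\le C\Big(1+\sum_{p:\,t_{p+1}\le K}\nu_p^2+\sum_{k<K}\beta_k\delta_k^2\Big)+C_0(1-\lambda)^2\sum_{k<K}\beta_k.\tag{25}$$

In the diminishing case, the expression in parentheses is bounded in $K$ w.p.1, by Lemma III.5. This proves part (b) and the summability in part (a) of Theorem III.1. Consensus follows from (7).

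For TD(1), $Z_P$ is bounded, so (23) and (24) show that $g_p$ and $\Delta_p$ are square summable. Both tend to zero, and hence $\nabla\bar\alpha(y_k)\to0$. Moreover, $|\bar\alpha(y_{t_{p+1}})-\bar\alpha(y_{t_p})|\le g_p\Delta_p+C\Delta_p^2$ is summable, so $\bar\alpha(y_k)$ converges. By (7), both conclusions pass to every agent. This proves Theorem III.1.

In the constant case, (10) and Markov's inequality give

$$\Pr(k^*\le K)\le CNK\big(\gamma^6+(T\beta)^{12}\big).$$

On this event, use the boundedness of $\nabla\bar\alpha$. On its complement, divide (25) by $\beta K$ and apply Lemma III.5. This proves (4).

For (5), the condition $K\ge N^3T^4$ implies $N\le K^{1/3}$, $\beta\le K^{-1/3}$ and $T\beta\le K^{-1/4}$. The hypotheses of (4) therefore hold once $K$ exceeds a constant. For smaller $K$, (5) holds by enlarging $C$. Each of the first four terms in the bracket of (4) is at most $C/\sqrt{N_eK}$. The last is at most $CK^{-2/3}\le C/\sqrt{N_eK}$. ∎

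## IV. A COORDINATION PROBLEM WITH PERIODIC COMMUNICATION

We now show that Assumption E cannot be dropped. The proof in [1] shows that the consensus term in (3) tends to zero. However, that term can be of the same order as the actor's step, so it can change the drift. Weights that depend on the observations are known to have such an effect [14]. Here the weights are deterministic, and they resonate with a nearly periodic chain.

**Theorem IV.1** *Consider a periodic schedule that satisfies Assumption B, has no delays, and has scalar weights $A_k^{ij}=a_k^{ij}I$. Suppose E(ii) fails, and let $\Gamma$ satisfy C(b). There are an MDP and policies with $n=2$ satisfying Assumptions A and D for the features of [1], stepsizes satisfying C(a), and initial data, such that the TD(1) algorithm has*
$$\liminf_{k\to\infty}\|\nabla\bar\alpha(\theta_k^i)\|\ge1/4\quad\text{for all }i$$
*with positive probability.*

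Together with Theorem III.1, this settles the question for such schedules: (1) holds for all instances satisfying A, C and D if and only if the influences are constant. For example, let two agents take turns moving halfway toward each other. Their influences alternate between $1/3$ and $2/3$, so Theorem III.1 of [1] is false as stated.

### A. A class of policies on a cycle

Let $q$ be the period, and regard the influences as $q$-periodic scalars that sum to one over the agents. For phases $h_i\in\mathbb Z_q$, define the distribution

$$\varpi(x)=\frac1q\sum_i\Phi_{x-h_i}^i,\qquad x\in\mathbb Z_q.$$

Choose the phases so that $\varpi$ is not uniform. This is possible: if zero phases give the uniform distribution, shift by one the phase of an agent whose influence is not constant. Pick $x_0$ with $w:=\varpi(x_0)>1/q$, and define $b$ by

$$b(1/q-w)+(1-w)/q=-1/8.$$

Put $a_{x_0}=(1,b)'$, and $a_x=(1,b+1)'$ for $x\ne x_0$.

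The distributions $j\mapsto(2+\cos(t-j\pi/2))/8$ on $\{0,1,2,3\}$ have positive Fisher information in $t$. Reparametrizing by Fisher arc length gives a smooth, periodic, strictly positive family $\mathsf p_t$ with Fisher information one.

The state set is $\mathbb Z_q$, with $x^*=0$. Writing $\theta=(\theta_1,\theta_2)'$, the policy at $x$ draws three independent control components:

- The first is $\pm1$, has mean $\frac12\sin\theta_2$, and is the reward.
- The second is "stay" with probability $1/(2+e^{-\theta_1})$. Otherwise it moves the state to $x+1$.
- The third has distribution $\mathsf p_{a_x'\theta}$ and affects neither the reward nor the state.

Assumption A holds with $L=q$ and $\epsilon_0=2^{-q}$. The stationary state distribution is uniform, and $\bar\alpha(\theta)=\frac12\sin\theta_2$. The Fisher matrix at $x$ is

$$F_x=a_xa_x'+\operatorname{diag}(\iota(\theta_1),J(\theta_2)),\qquad J(\theta_2)=\frac{\cos^2\theta_2}{3+\cos^2\theta_2},$$

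where $0\le\iota(\theta_1)\to0$ as $\theta_1\to-\infty$. Let $F=q^{-1}\sum_xF_x$ and $v=q^{-1}(1-q^{-1})$. The features have covariance $\operatorname{diag}(F,v)$, so Assumption D holds. The first two components of $\bar r$ are $F^{-1}\nabla\bar\alpha$.

For $\iota=0$ we have $F^{-1}(0,1)'=(-(b+1-1/q),1)'/(v+J)$. By the choice of $b$, as $\theta_1\to-\infty$,

$$\Gamma(\bar r)\sum_x\varpi(x)F_xF^{-1}\nabla\bar\alpha=f(\theta)+o(1),\qquad f(\theta)=\frac{\Gamma(\bar r)\cos\theta_2}{2(v+J)}\begin{pmatrix}1/q-w\\ J-1/8\end{pmatrix}.\tag{26}$$

On the strip $0\le\theta_2\le\pi/3$, the first component of $f$ is at most $-2c_1$ for some $c_1>0$. Since $J(0)=1/4$ and $J(\pi/3)=1/13$, the second component points uniformly inward near both edges of the strip.

### B. Failure of stationarity

*Proof of Theorem IV.1:* Take $\beta_k^i=(k+1)^{-3/4}$, $\gamma_k^i=(k+1)^{-2/3}$ and $\theta_0^i=0$. Start agent $i$ at state $h_i-1$ with a control that moves.

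We first study an auxiliary process. At each multiple $k$ of $q$, it translates all parameters by the common vector that takes $y_k$ to its projection on

$$\Big(-\infty,\,-c_1\sum_{l<k}\beta_l\Big]\times[0,\pi/3].$$

These translations are $O(\beta_k)$, so (7) holds with $\delta_k=\beta_k$ and Lemma III.4(a) applies. By (9),

$$\|\check R_{k+1}-\bar R(y_{k+1})\|\le(1-a\gamma_k)\|\check R_k-\bar R(y_k)\|+C\beta_k$$

for large $k$. Since $\beta_k/\gamma_k\to0$, we get $R_k^i-\bar R(y_k)\to0$ w.p.1.

An agent's conditional probability of choosing "stay" at time $k$ is at most $\min\{1/2,\,C\exp(-c_1\sum_{l<k}\beta_l)\}$. This is summable, so with positive probability no agent ever stays. On that event $X_{k+1}^i=k+h_i\pmod q$.

The next state is $\mathcal F_k$-measurable and $\psi$ has mean zero at every state. Hence

$$\mathbb E[D_k^i|\mathcal F_k]=\big(\Gamma(\bar r)F_{X_{k+1}^i}F^{-1}\nabla\bar\alpha\big)(y_k)+o(1).$$

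By (26), on the event that no agent stays, the increment of $y$ over the period starting at $k$ is, before projection, $q\beta_k(f(y_k)+o(1))$ plus a martingale increment. The martingale converges w.p.1, because the $D_k^i$ are bounded and $\sum_k\beta_k^2<\infty$.

Consider the slack in any one of the three constraints at multiples of $q$. There is $c>0$ such that, for large $k$, a slack below $c$ increases during the next period by at least $c\beta_k$ plus a martingale increment. The slack's increments tend to zero, the martingale's tails tend to zero, and $\sum_k\beta_k=\infty$. The slack therefore has lower limit at least $c$. So only finitely many translations are nonzero.

Consequently there is a multiple $k_0$ of $q$ such that, with positive probability, no translation occurs after $k_0$. There are finitely many histories up to $k_0$, so this event has positive conditional probability given one of them. Start the unmodified algorithm from the state reached by that history, with the stepsizes shifted by $k_0$. With positive probability it agrees with the auxiliary process forever. Its parameters then approach the strip, on which $\|\nabla\bar\alpha\|\ge\frac12\cos(\pi/3)=1/4$. ∎

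## V. CONCLUSIONS

For deterministic schedules and under Assumptions D and E, we replaced the subsequential guarantee for the TD(1) version of D-AC by almost sure convergence of the gradient to zero. With a common initialization and suitable common constant stepsizes, we also showed that exchanging policies alone gives a speedup linear in the effective number of agents once $K\ge N^3T^4$. Without Assumption E, even the original guarantee can fail. We do not claim that the transient is optimal, or that no other algorithm has a better rate. Degenerating features and position-dependent communication, both of which occur in the sensor network application of [1], are not covered.
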